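# Ekeland's Principle in Cone Metric Spaces Does Not Reduce to the Scalar One by an Equivalent Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

We settle the question of whether the cone metric forms of Ekeland's principle and Caristi's theorem can always be reduced to the classical ones by passing to an equivalent real metric. They cannot. We construct a solid, normal and regular cone in $\ell_2$, a complete cone metric space over it, and a Caristi mapping with a lower semicontinuous potential that is not a Caristi mapping for any real metric with the same topology. We then determine the completely metrizable spaces on which a reduction exists for all normal regular cones, solid or not. A complete equivalent metric is always available exactly when the space is compact. For continuous potentials, a complete equivalent quasimetric is always available exactly when the space is separable. The main tool for this classification represents every partial order without infinite chains as the Ekeland order of a complete cone metric over a solid regular cone.

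**Key words and phrases.** Variational principles, Caristi mappings, Cone metrics, Quasimetrics, Scalarization, Regular cones, Group dynamics.

**MSC.** 49J53, 47H10, 46B40, 90C29.

## 1 Introduction

Ekeland's variational principle (EVP) [1] and Caristi's theorem [2] concern moves from $x$ to $y$ whose cost is covered by the decrease of a potential:
$$q(x,y)\le f(x)-f(y).\tag{1}$$
Both have versions in which $q$ and $f$ take values in an ordered vector space; see Németh [3] and Agarwal and Khamsi [4]. Bao and Soubeyran [5] proved such a version for cone pseudo-quasimetrics. They read (1) as saying that a change is worthwhile for every member of a group.

The introduction of [5] recalls the standing objection that cone metrics may be ordinary metrics in disguise. The authors explain why the usual scalarization does not yield their theorem, but this does not rule out a better choice of metric. The following is known.

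- i) Cone metric spaces over solid cones are metrizable, and contraction theorems with scalar coefficients reduce to their metric forms [6, 7]. Çevik [8] gives contractions with operator coefficients that cannot be scalarized by order gauges.
- ii) Khamsi and Wojciechowski [9] reduce the cone Caristi theorem to the classical one when a Minkowski functional of the cone is additive. The survey [10, Section 4.2] records as open whether the reduction is possible without additivity.

We answer this question negatively, even when the metric given by the Minkowski functional may be replaced by an arbitrary equivalent metric. We also locate the spaces on which reduction does work. All cones below are closed, convex, normal and regular.

- **Hilbert space (Theorem 3.1).** Over a solid cone in $\ell_2$ there is a Caristi mapping of a separable complete cone metric space, with a bounded lower semicontinuous potential, that satisfies no real Caristi inequality for any topologically equivalent metric, complete or not.
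- **Classification (Theorem 4.1).** Let $X$ be completely metrizable. Every problem (1) on $X$ reduces to a real one with a complete equivalent metric if and only if $X$ is compact. Every problem with continuous $f$ reduces to a real one with a complete equivalent quasimetric if and only if $X$ is separable. On each nonseparable $X$ there is a problem for which no real function decreases strictly along all nontrivial moves (1).
- **Representation (Theorem 4.2).** The orders (1) arising from uniformly discrete cone metrics and order bounded potentials are exactly the partial orders without infinite chains.

Reduction here means changing the distance and the potential on the given topological space. Some such restriction is needed: a mapping whose orbits are eventually constant is always a Caristi mapping for the discrete metric. See [11] for converses without a prescribed topology. Logical equivalence of variational principles, as in [12], is a different question.

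Section 2 fixes the definitions and treats the Minkowski metric. Section 3 contains the Hilbert space example, and Section 4 the classification. Section 5 interprets the results for groups.

## 2 Basic Definitions and Preliminaries

### 2.1 Cone metric systems

Let $Z$ be a real Banach space ordered by a closed convex cone $\Theta$. The cone is *solid* if it has interior points. It is *normal* if there is $\kappa$ such that $0\le z\le z'$ implies $\|z\|\le\kappa\|z'\|$. It is *regular* if every increasing order bounded sequence converges in norm. We call $\Theta$ *admissible* if it is normal and regular. For a normal cone one can achieve $\kappa=1$ by an equivalent renorming [10, Proposition 2.4]. The function $\operatorname{dist}(\cdot,\Theta)$ is sublinear, and its zero set is $\Theta$.

A *cone metric* is a symmetric mapping $q:X\times X\to\Theta$ that vanishes exactly on the diagonal and satisfies the triangle inequality. For normal $\Theta$, convergence and completeness are defined through $\|q\|$, and $q$ is continuous. If $\Theta$ is also solid, these notions agree with [5, Definition 2.7].

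**Definition 2.1. (systems).** A *system* over an admissible cone $\Theta$ is a triple $(X,q,f)$, where $(X,q)$ is a nonempty complete cone metric space and $f:X\to\Theta$ is lower semicontinuous in the sense that
$$x_n\to x\quad\Longrightarrow\quad \operatorname{dist}(f(x_n)-f(x),\Theta)\to0.$$
Its *Ekeland order* is given by
$$y\preceq x\iff f(y)+q(x,y)\le f(x).$$
We write $S(x)=\{y\mid y\preceq x\}$.

This semicontinuity implies that the sublevel sets of $f$ and the sets $S(x)$ are closed. Regularity and completeness make every $\preceq$-decreasing sequence converge. Hence each $S(x)$ contains a minimal point; see [13] or [14, Theorem 3.7]. This is the cone version of EVP, with the usual parameter $\lambda$ absorbed into $q$. It gives a fixed point to every *Caristi mapping*, that is, every $T:X\to X$ with $Tx\preceq x$ for all $x$.

### 2.2 Scalar models

A *quasimetric* is a real metric without the symmetry axiom. We call a quasimetric $p$ on $X$ *compatible* if
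$$p(x_n,x)\to0\iff x_n\to x\iff p(x,x_n)\to0.$$
Such a $p$ is continuous on $X\times X$ by the triangle inequality. We call it *complete* if it is forward-forward complete in the sense of [5]: whenever $\sup_k p(x_n,x_{n+k})\to0$, there is $x$ with $p(x_n,x)\to0$.

**Definition 2.2. (scalar models).** A *scalar model* of a system is a compatible quasimetric $p$ together with a function $\varphi:X\to[0,\infty)$ such that
$$y\preceq x\quad\Longrightarrow\quad p(x,y)\le\varphi(x)-\varphi(y).\tag{2}$$
The model is *complete* or *symmetric* if $p$ is. It is *exact* if (2) is an equivalence.

For $\mathbf e\in\operatorname{int}\Theta$, put $s(z)=\inf\{t\mid z\le t\mathbf e\}$. Then $s\circ q$ is the complete compatible metric used in [5, 6]. The following elementary observation describes when it suffices. By homogeneity, condition (i) is (H3″) of [5, Proposition 3.3].

**Proposition 2.3. (the Minkowski metric).** *For a solid admissible cone, the following are equivalent:*

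(i) *some $z^*\in Z^*$ satisfies $z^*\ge s$ on $\Theta$;*

(ii) *every system over $\Theta$ has a scalar model with $p=s\circ q$.*

*Proof.* Under (i), take the lower semicontinuous function $\varphi=z^*\circ f$.

If (i) fails, the separation theorem puts $0$ in the closed convex hull of $\{z\in\Theta\mid s(z)=1\}$. For each $n$ we therefore find finitely many nonzero vectors of $\Theta$ whose $s$-values add up to $1$ and whose sum has norm at most $2^{-n}$. List them consecutively as $(h_k)$. Then $\sum h_k$ converges by normality, while $\sum s(h_k)=\infty$.

On $\mathbb N\cup\{\infty\}$ put $f(i)=\sum_{k\ge i}h_k$, $f(\infty)=0$, and $q(i,j)=q(j,i)=f(i)-f(j)$ for $i\le j$. This is a system with $i+1\preceq i$. Condition (ii) would give $\varphi(1)\ge\sum s(h_k)=\infty$. □

The system just constructed is compact, so by Theorem 4.1 another metric does scalarize it. Excluding all equivalent metrics requires a different idea.

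## 3 A Counterexample in Hilbert Space

**Theorem 3.1. (no equivalent metric suffices).** *There are a solid admissible cone in a separable Hilbert space, a system $(X,q,f)$ over it with $X$ separable and $f$ bounded, and a Caristi mapping $T$ of this system, such that:*

(i) *no compatible quasimetric $p$ and lower semicontinuous $\varphi:X\to[0,\infty)$ satisfy $p(x,Tx)\le\varphi(x)-\varphi(Tx)$ for all $x$;*

(ii) *the system has no scalar model.*

We shall attach vectors to the edges of a tree. The vectors along any branch will have a large sum, while suitable side edges, one at each level, will have a small sum. Real edge lengths cannot behave like this, because one can build a branch by always taking an almost shortest edge. The difficulty is to keep all the edge vectors inside one normal cone.

Fix $N\ge1$ and put $m=m_N=2^{N^2}$. Let $V_N$ be the tree of sequences of positive integers of length at most $m$, with the empty sequence $o$ as root. Write $|v|$ for the length of $v$, $v|k$ for its initial segment of length $k$, and $\hat v$ for its parent. A *branch* is a sequence of length $m$.

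To each $v\ne o$ assign a branch $\pi(v)$ so that:

- (P1) $\pi(v)$ extends $\hat v$ but does not extend $v$;
- (P2) for every branch $\sigma$ and $1\le k\le m$, the vertex $\sigma|(k-1)$ has a child $\tau_k(\sigma)$ with $\pi(\tau_k(\sigma))=\sigma$.

To do this at a vertex $u$ with $|u|<m$, enumerate the countably many branches through $u$. Assign them in turn to distinct children of $u$, each time choosing a child that is not on that branch. Give each remaining child any branch through one of its siblings.

The *dyadic intervals* are the sets $\{j2^i+1,\dots,(j+1)2^i\}$ contained in $\{1,\dots,m\}$. For a dyadic $I$ with $|I|\ge2$, let $I'$ and $I''$ be its left and right halves, and put
$$\mu(I)=\max I',\qquad \chi_I=|I|^{-1/2}(\mathbf 1_{I''}-\mathbf 1_{I'}).$$
The map $I\mapsto\mu(I)$ is injective. With $\delta$ denoting unit coordinate vectors, define
$$z_v=\sum_{|I|\ge2}\chi_I(|v|)\,\delta_{\pi(v)|\mu(I)}\in\ell_2(V_N),\qquad v\ne o.$$
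We write $z^+$ and $z^-$ for the coordinatewise positive and negative parts of $z$.

**Lemma 3.2. (Haar functions along a tree).**

(a) *For every branch $\sigma$, $\ \sum_{k=1}^m z_{\tau_k(\sigma)}=0$.*

(b) *For every branch $\sigma$, $\ \big\|\big(\sum_{k=1}^m z_{\sigma|k}\big)^+\big\|^2=N^2m/4$.*

(c) *Let $z=\sum c_vz_v$ be a finite sum with $c_v\ge0$, and let $a_k=\sum_{|v|=k}c_v$. Then $\|z^-\|^2\le\sum_k a_k^2$.*

*Proof.* (a) By (P2), the sum equals $\sum_I\big(\sum_k\chi_I(k)\big)\delta_{\sigma|\mu(I)}=0$.

(b) If $k\in I''$, then $\mu(I)<k$, so (P1) gives $\pi(\sigma|k)|\mu(I)=\sigma|\mu(I)$. If $k\in I'$, then $\mu(I)\ge k$, so $\pi(\sigma|k)|\mu(I)$ is not an initial segment of $\sigma$. Thus the positive terms lie on $\sigma$ and the negative terms lie off it. The positive part of the sum is
$$\tfrac12\sum_{|I|\ge 2}|I|^{1/2}\delta_{\sigma|\mu(I)}.$$
There are $N^2$ sizes of intervals in this sum, and each contributes $m/4$ to the squared norm.

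(c) For a dyadic interval $I$, singletons included, and a vertex $w$, put
$$M_I(w)=\sum\{c_v\mid |v|\in I,\ \pi(v)\text{ extends }w\},\qquad E(I)=\frac1{|I|}\sum_{|w|=\max I}M_I(w)^2.$$
Fix $I$ with $|I|\ge2$ and $w$ with $|w|=\mu(I)$. Let $u$ range over the extensions of $w$ of length $\max I$, and set
$$\alpha=M_{I'}(w)=\sum_uM_{I'}(u),\qquad \beta=\Big(\sum_uM_{I''}(u)^2\Big)^{1/2}.$$
Then
$$|I|^{1/2}z(w)=\sum_uM_{I''}(u)-\alpha\ge\beta-\alpha.$$
Minkowski's inequality gives $\sum_uM_I(u)^2\le(\alpha+\beta)^2$. Therefore
$$|I|\,z^-(w)^2\le(\alpha-\beta)^2=2\alpha^2+2\beta^2-(\alpha+\beta)^2\le2\alpha^2+2\beta^2-\sum_uM_I(u)^2.$$
Dividing by $|I|$ and summing over $w$, we obtain
$$\sum_{|w|=\mu(I)}z^-(w)^2\le E(I')+E(I'')-E(I).$$
The sum over $I$ telescopes, so $\|z^-\|^2\le\sum_kE(\{k\})\le\sum_ka_k^2$. □

Let $H$ be the Hilbert sum of the spaces $\ell_2(V_N)\oplus\mathbb R^{m_N}$, $N\ge1$. We write its elements as pairs $(z,a)$. For $v\in V_N\setminus\{o\}$ put
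$$g_v=\frac{(z_v,\delta_{|v|})}{N\sqrt{m_N}}\in H.$$
By Lemma 3.2(b) and (c), the squared norm of $\sum_kg_{\sigma|k}$ lies between $1/4$ and $1/4+2/N^2$ for every branch $\sigma$ of $V_N$. Together with (a), this gives
$$\frac12\le\Big\|\sum_kg_{\sigma|k}\Big\|\le\frac32,\qquad \Big\|\sum_kg_{\tau_k(\sigma)}\Big\|=\frac1N.\tag{3}$$
Let $C$ be the closed convex cone generated by all the $g_v$. In the separable Hilbert space $Z=\mathbb R\oplus H$ define
$$\Theta=\{(t,h)\mid \operatorname{dist}(h,C)\le t\},\qquad \mathbf e=(1,0).$$

**Lemma 3.3. (the cone).** *The cone $\Theta$ is solid and admissible.*

*Proof.* It is closed and convex. It contains all $(t,h)$ with $\|h\|\le t$, so $\mathbf e$ is an interior point.

Summing Lemma 3.2(c) over $N$ and taking limits shows that every $(z,a)\in C$ satisfies $a\ge0$ and $\|z^-\|\le\|a\|$. Let $c=(z,a)$ and $c'=(z',a')$ belong to $C$. Since $z^+\le(z+z')^++(z')^-$,
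$$\|c\|\le\|z^+\|+\|z^-\|+\|a\|\le\|z+z'\|+3\|a+a'\|\le4\|c+c'\|.$$
Now let $(t,h),(t',h')\in\Theta$. Apply this estimate to the points of $C$ nearest to $h$ and $h'$. It gives
$$\|h\|\le t+4(\|h+h'\|+t+t').$$
Since also $0\le t\le t+t'$, the cone $\Theta$ is normal, with some constant $\kappa$.

If $\Theta$ were not regular, there would be $w_j\in\Theta$ with $\|w_j\|\ge\varepsilon>0$ whose partial sums have an upper bound $w$. Each signed sum $\sum_{j\le n}\pm w_j$ would have norm at most $2\kappa\|w\|$. But the average of its squared norm over all signs is at least $n\varepsilon^2$, which is impossible for large $n$. □

*Proof of Theorem 3.1.* We proceed in four steps.

**Step 1. The cone metric.** Let $V$ be the union of the trees $V_N$, with their roots identified and otherwise disjoint. Let $\rho(u,v)$ be the sum of the vectors $g_w$ over the edges $\{\hat w,w\}$ of the path from $u$ to $v$. This is a cone metric with values in $C$.

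Distinct points of $V_N$ satisfy $\|\rho(u,v)\|\ge1/(N\sqrt{m_N})$. Points of different trees satisfy $\|\rho(u,v)\|\ge\|\rho(u,o)\|$, by orthogonality. A Cauchy sequence therefore either has a constant subsequence or converges to $o$, so $\rho$ is complete. As $\mathbb R_+\times C\subset\Theta$, the formula
$$q\big((u,t),(v,t')\big)=\big(|t-t'|,\rho(u,v)\big)$$
defines a complete cone metric over $\Theta$ on $V\times[0,2]$.

**Step 2. The space.** With each branch $\sigma$ of $V_N$ associate the following walk from $o$. For $k=1,\dots,m_N$, make $N$ round trips from $\sigma|(k-1)$ to $\tau_k(\sigma)$, and then move to $\sigma|k$. By (3), the sum of $\rho$ over the steps of this walk satisfies
$$\Big\|\sum_kg_{\sigma|k}+2N\sum_kg_{\tau_k(\sigma)}\Big\|\le4.\tag{4}$$

List all branches of all the trees as $\sigma_1,\sigma_2,\dots$, repeating each infinitely often. Let $u_{j,0},\dots,u_{j,l_j}$ be the walk of $\sigma_j$. Choose numbers
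$$2^{-j}\ge t_{j,0}>\dots>t_{j,l_j}>2^{-j-1},$$
and put $x_{j,i}=(u_{j,i},t_{j,i})$. With $A=\{o\}\times[1,2]$, define
$$X=(V\times\{0\})\cup\{x_{j,i}\mid j\ge1,\ 0\le i\le l_j\}\cup A.$$
Only finitely many $x_{j,i}$ lie above any positive height. Hence these points are isolated in $X$, and $X$ is closed in $V\times[0,2]$. Thus $X$ is complete and separable.

**Step 3. The potential and the mapping.** Put $f=0$ on $V\times\{0\}$, $f=6\mathbf e$ on $A$, and
$$f(x_{j,i})=\sum_{i\le k<l_j}q(x_{j,k},x_{j,k+1}).$$
The function $f$ takes values in $\Theta$, vanishes on $V\times\{0\}$, and is locally constant elsewhere. It is therefore lower semicontinuous.

By construction, $x_{j,i+1}\preceq x_{j,i}$. For $x\in A$, (4) shows that $q(x,x_{j,0})+f(x_{j,0})=(t,h)$ with $t\le2$ and $\|h\|\le4$. Hence $x_{j,0}\preceq x$ for all $j$. In particular, $0\le f\le6\mathbf e$.

Partition $A$ into dense subsets $A_1,A_2,\dots$. Let $T$ send $A_j$ to $x_{j,0}$, send $x_{j,i}$ to $x_{j,i+1}$ for $i<l_j$, and fix all other points. Then $Tx\preceq x$ for every $x$.

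**Step 4. No real distance exists.** Suppose that $(p,\varphi)$ violates (i) or (ii). We first find $K$ such that $\varphi(x_{j,0})\le K$ for all $j$. For a scalar model, take $K=\varphi(x)$ with any $x\in A$. In case (i), Baire's theorem gives a subinterval of $A$ on which $\varphi$ has an upper bound $K$. This interval meets every $A_j$, which gives the claim.

In either case, telescoping yields
$$\sum_{i<l_j}p(x_{j,i},x_{j,i+1})\le K.$$
Fix a branch $\sigma$ of $V_N$ and let $j\to\infty$ through the indices with $\sigma_j=\sigma$. By continuity of $p$, the same bound holds for the walk of $\sigma$ in $V\times\{0\}$. Writing $\ell(v)=p((\hat v,0),(v,0))$, we conclude that
$$\sum_k\ell(\tau_k(\sigma))\le K/N\qquad\text{for every branch }\sigma\text{ of }V_N.\tag{5}$$

Now construct a branch $\sigma^N$ of $V_N$ one vertex at a time, so that
$$\ell(\sigma^N|k)\le\ell(v)+\frac1{Nm_N}\qquad\text{for every child }v\text{ of }\sigma^N|(k-1).$$
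The vertex $\tau_k(\sigma^N)$ is one of these children. By (5),
$$p\big((o,0),(\sigma^N,0)\big)\le\sum_k\ell(\sigma^N|k)\le\frac{K+1}N\longrightarrow0.$$
On the other hand, (3) gives $\|q((o,0),(\sigma^N,0))\|\ge1/2$. This contradicts the compatibility of $p$. □

## 4 Spaces on Which Scalarization Is Possible

A *system on* a topological space $X$ is a system, over any admissible cone, whose cone metric induces the topology of $X$. A real function $\varphi$ is *strictly monotone* if $y\preceq x$ and $y\ne x$ imply $\varphi(y)<\varphi(x)$.

**Theorem 4.1. (compactness and separability).** *Let $X$ be a nonempty completely metrizable space.*

(a) *Every system on $X$ has a complete symmetric scalar model if and only if $X$ is compact. In that case $\varphi$ can be chosen lower semicontinuous.*

(b) *The following are equivalent:*

- (b1) *$X$ is separable;*
- (b2) *every system on $X$ with continuous $f$ has an exact complete scalar model with continuous $\varphi$;*
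- (b3) *every system on $X$ has a strictly monotone real function.*

*For noncompact $X$ in (a), and for nonseparable $X$ in (b), there are counterexamples with $\Theta$ solid and $f$ bounded and Lipschitz with respect to $\|q\|$.*

The counterexamples come from the following converse to the cone version of EVP.

**Theorem 4.2. (representation of discrete orders).** *A nonempty partially ordered set $P$ has no infinite chain if and only if its order is the Ekeland order of a system $(P,q,f)$ with $f$ order bounded and $\inf_{x\ne y}\|q(x,y)\|>0$. The cone can be chosen solid.*

The main point is the regularity of the cone. For a partially ordered set $Q$, let $\mathcal U$ be the family of its upward closed subsets, and write ${\uparrow}a=\{b\mid b\ge a\}$. Define $\xi_a(U)=1$ if $a\in U$, and $\xi_a(U)=0$ otherwise. Let $L(Q)\subset\ell_\infty(\mathcal U)$ be the linear span of the functions $\xi_a$ and the constant $\mathbf e=1$.

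**Lemma 4.3. (a Dini property).** *Suppose that $Q$ has no infinite chain. If $h_n\in L(Q)$ are nonnegative and $\sum_nh_n(U)<\infty$ for every $U\in\mathcal U$, then $\|h_n\|_\infty\to0$.*

*Proof.* Each $h_n(U)$ depends only on $U\cap F_n$ for some finite set $F_n$. The upward closed subsets of $\bigcup F_n$ are the traces of those of $Q$, so we may assume that $Q$ is countable. Then $\mathcal U$ is compact and metrizable under pointwise convergence of indicators. We have
$$h_n(U\cup W)+h_n(U\cap W)=h_n(U)+h_n(W).\tag{6}$$
In particular, $h_n$ is subadditive with respect to unions.

Suppose that the conclusion fails. Along a subsequence there are $U_n\to B$ in $\mathcal U$ with $\inf h_n(U_n)>0$. By (6), either $h_n(U_n\cup B)$ or $h_n(U_n\cap B)$ does not tend to zero. Reversing the order and taking complements interchanges the two cases, so we may assume the first.

Call $(U_n)_{n\in M}$, with $M\subset\mathbb N$ infinite, *bad* if
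$$B\subset U_n\in\mathcal U,\qquad U_n\to B,\qquad \inf_{n\in M}h_n(U_n)>0.$$
We have shown that bad sequences exist. Call $a\in Q$ *heavy* if some bad sequence consists of subsets of $B\cup{\uparrow}a$.

There is a bad sequence such that no $U_n\setminus B$ contains a heavy element. This is clear if nothing is heavy. Otherwise choose a maximal heavy element $a$, which exists because there is no infinite chain, and a bad sequence inside $B\cup{\uparrow}a$. Since $h_n(B)\to0$, we have $a\notin B$. After discarding finitely many terms we have $a\notin U_n$. All elements of $U_n\setminus B$ then lie strictly above $a$, so they are not heavy.

Fix such a sequence and put $\varepsilon=\inf h_n(U_n)$. Replace $U_n$ by
$$B\cup\bigcup\{{\uparrow}b\mid b\in(F_n\cap U_n)\setminus B\}.$$
This set lies between $B$ and $U_n$ and has the same trace on $F_n$ as $U_n$. All the stated properties are therefore preserved.

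If $b$ is not heavy, then $h_n(U_n\cap(B\cup{\uparrow}b))\to0$ along $M$, since otherwise these sets would contain a bad subsequence. By subadditivity, $h_n(U_n\cap U_k)\to0$ for every fixed $k\in M$. We can thus choose $n_1<n_2<\dots$ in $M$ so that, with $W_i=B\cup\bigcup_{j<i}U_{n_j}$,
$$h_{n_i}(U_{n_i}\cap W_i)\le\varepsilon/2,\qquad U_{n_i}\cap F_{n_j}=B\cap F_{n_j}\quad(j<i).$$
The set $U=\bigcup_iU_{n_i}$ agrees with $U_{n_i}\cup W_i$ on $F_{n_i}$. By (6), $h_{n_i}(U)\ge\varepsilon/2$ for every $i$. This contradicts summability at $U$. □

*Proof of Theorem 4.2.* Suppose that such a system exists. An infinite chain would contain a strictly increasing or strictly decreasing sequence. Its $f$-values would be monotone, order bounded and, by normality, uniformly separated. This contradicts regularity.

Conversely, order $Q=P\times\{0,1\}$ lexicographically: $(y,i)\le(x,j)$ if $y<x$, or if $y=x$ and $i\le j$. Then $Q$ has no infinite chain. Let $Z$ be the closure of $L(Q)$, and let $\Theta$ consist of its nonnegative functions. This cone is solid and normal.

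To prove regularity, let $w_n\in\Theta$ have order bounded partial sums. Approximating $w_n+2^{-n}\mathbf e$ gives $h_n\in L(Q)$ with $w_n\le h_n\le w_n+2^{1-n}\mathbf e$. Lemma 4.3 yields $\|w_n\|\to0$. Applied to the increments of subsequences, this shows that every increasing order bounded sequence is Cauchy.

Put $u_x=\xi_{(x,1)}-\xi_{(x,0)}$, an element of $\Theta$ of norm one. Define
$$f_P(x)=\xi_{(x,0)}+\xi_{(x,1)},\qquad q_P(x,y)=u_x+u_y\quad(x\ne y),\qquad q_P(x,x)=0.\tag{7}$$
Then $0\le f_P\le2\mathbf e$, and $q_P$ is a cone metric with $\|q_P(x,y)\|\ge1$ for $x\neq y$. In particular, it is complete. For $x\ne y$,
$$f_P(x)-f_P(y)-q_P(x,y)=2\big(\xi_{(x,0)}-\xi_{(y,1)}\big).$$
This function is nonnegative exactly when $(y,1)\le(x,0)$, that is, when $y<x$. □

We apply the representation to two orders. For $\Gamma\in\{\omega,\omega_1\}$, let $P_\Gamma$ consist of a greatest element $\top$ and all pairs of ordinals $(\alpha,\beta)$ with $\alpha<\beta<\Gamma$, where
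$$(\alpha,\beta)<(\alpha',\beta')\iff\alpha<\alpha'<\beta'<\beta.$$
Along a strictly increasing or strictly decreasing sequence of pairs, one coordinate strictly decreases. Hence $P_\Gamma$ has no infinite chain.

**Lemma 4.4. (nested pairs).**

(a) *Let $p$ be a metric on $P_\omega$, and let $\varphi:P_\omega\to[0,\infty)$ satisfy $p(x,y)\le\varphi(x)-\varphi(y)$ whenever $y\le x$. Then $p$ has a Cauchy sequence of distinct points.*

(b) *There is no strictly monotone real function on $P_{\omega_1}$.*

*Proof.* (a) The function $\varphi$ is bounded by $\varphi(\top)$. Ramsey's theorem gives infinite sets $M_1\supset M_2\supset\dots$ such that $\varphi$ varies by at most $2^{-i}$ on the pairs from $M_i$. Choose $n_1<n_2<\dots$ with $n_i\in M_i$, and put
$$x_i=(n_{i+1},n_{i+2}),\qquad y_i=(n_i,n_{i+4}).$$
Then $y_i$ lies below both $x_i$ and $x_{i+1}$, and all three are pairs from $M_i$. By symmetry of $p$,
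$$p(x_i,x_{i+1})\le p(x_i,y_i)+p(x_{i+1},y_i)\le2^{1-i}.$$

(b) Suppose that $\varphi$ is strictly monotone. Composing with $\arctan$, we may assume that it is bounded. Recall that a monotone real function on $\omega_1$ is eventually constant. Let $\psi(\alpha)$ be the eventual value of $\gamma\mapsto\sup_{\beta>\gamma}\varphi(\alpha,\beta)$. Then
$$\varphi(\alpha,\beta)\le\psi(\alpha)\ \text{ for all large }\beta,\qquad \psi(\alpha)\le\varphi(\alpha',\beta')\ \text{ whenever }\alpha<\alpha'<\beta'.$$
Thus $\psi$ is nondecreasing, and it equals a constant $c$ from some $\alpha_0$ on. For each $\alpha>\alpha_0$, the two inequalities give $\varphi(\alpha,\beta)=c$ for all large $\beta$. Choose $\alpha_0<\alpha<\alpha'$, then a large $\beta'$, and then a large $\beta>\beta'$. The distinct comparable pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ both have value $c$, a contradiction. □

*Proof of Theorem 4.1.* **Step 1. The counterexamples.** Let $d$ be a complete compatible metric on $X$. If $X$ is not compact, it contains an infinite $\varepsilon$-separated set for some $\varepsilon>0$. If it is not separable, it contains an uncountable one. Replace $d$ by $\min\{1,d/\varepsilon\}$. We can then identify $P=P_\omega$, respectively $P=P_{\omega_1}$, with a subset of $X$ whose distinct points are at distance $1$.

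Use the cone and the vectors from (7). For $a\in P$ put $b_a(x)=\max\{0,1-2d(x,a)\}$. At each point, at most one $b_a$ is nonzero. Let
$$\tilde d(x,y)=\min\{d(x,y),\ d(x,P)+d(y,P)\}$$
be the pseudometric obtained by collapsing $P$ to a point, and define
$$q(x,y)=\tilde d(x,y)\mathbf e+\sum_{a\in P}|b_a(x)-b_a(y)|\,u_a,\qquad f(x)=\sum_{a\in P}b_a(x)f_P(a).$$
The mapping $q$ is symmetric and satisfies the triangle inequality. Moreover, $\|q\|\le5d$, $\ 0\le f\le2\mathbf e$, and $\|f(x)-f(y)\|\le8d(x,y)$.

We claim that $\|q\|\ge d/4$. This is clear when $\tilde d(x,y)\ge d(x,y)/4$. Otherwise there are $a,a'\in P$ with
$$d(x,a)+d(y,a')<d(x,y)/4\le1/4.$$
Necessarily $a\ne a'$. Hence $b_a(x)>1/2$ and $b_a(y)=0$, so $\|q(x,y)\|>1/2$, which proves the claim.

Thus $(X,q,f)$ is a system on $X$, and it restricts to (7) on $P$. For $P=P_\omega$, Lemma 4.4(a) shows that any symmetric scalar model has a Cauchy sequence of distinct points of $P$. Such a sequence cannot converge in $X$, so the model is not complete. For $P=P_{\omega_1}$, Lemma 4.4(b) refutes (b3). It also refutes (b2), because the function $\varphi$ of a scalar model is strictly monotone.

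**Step 2. Linear scalarization.** From now on, let $X$ be separable and let the norm of $Z$ be monotone on $\Theta$. Then $\operatorname{dist}(-z,\Theta)=\|z\|$ for $z\in\Theta$.

Choose a dense sequence $(z_k)$ in $q(X\times X)$. The Hahn–Banach theorem, applied to $z\mapsto\operatorname{dist}(-z,\Theta)$, gives positive functionals $z_k^*$ of norm at most one with $z_k^*(z_k)=\|z_k\|$. Put $z^*=\sum2^{-k}z_k^*$. If $x\ne y$ and $\|z_k-q(x,y)\|<\|q(x,y)\|/2$, then $z_k^*(q(x,y))>0$.

Consequently $p=z^*\circ q$ is a continuous metric, $\varphi=z^*\circ f$ is nonnegative and lower semicontinuous, and (2) holds. This proves (b3). On a compact space a continuous metric is compatible and complete, so (a) follows as well.

**Step 3. An exact model.** Assume in addition that $f$ is continuous. Put
$$w(x,y)=f(x)-f(y)-q(x,y),\qquad r(x,y)=\min\{1,\operatorname{dist}(w(x,y),\Theta)\}.$$
The function $r$ is continuous, and $r(x,y)=0$ exactly when $y\preceq x$. It satisfies the triangle inequality because $w(x,x'')\ge w(x,x')+w(x',x'')$. From $w(x,y)+w(y,x)=-2q(x,y)$ we get
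$$\max\{r(x,y),r(y,x)\}\ge\min\{1,\|q(x,y)\|\}.\tag{8}$$
Let $(a_k)$ be dense in $X$. Put $\eta_{2k-1}=r(a_k,\cdot)$ and $\eta_{2k}=1-r(\cdot,a_k)$, and define the continuous functions
$$\varphi=\sum_k2^{-k}\eta_k,\qquad p(x,y)=r(x,y)+\sum_k2^{-k}|\eta_k(x)-\eta_k(y)|.$$

If $y\preceq x$, the triangle inequality for $r$ gives $\eta_k(y)\le\eta_k(x)$ for all $k$. Hence $p(x,y)=\varphi(x)-\varphi(y)$. Conversely, $p(x,y)\le\varphi(x)-\varphi(y)$ forces $r(x,y)=0$. So (2) is an equivalence.

If $p(x_n,x)\to0$ or $p(x,x_n)\to0$, then $\eta_k(x_n)\to\eta_k(x)$ for every $k$. Both $\limsup r(x,x_n)$ and $\limsup r(x_n,x)$ are then at most $r(x,a_k)+r(a_k,x)$, which can be made arbitrarily small. By (8), $x_n\to x$. The converse implications follow from continuity. Thus $p$ is a compatible quasimetric.

**Step 4. Completeness.** A forward $p$-Cauchy sequence has a subsequence $(x_n)$ with $r(x_n,x_{n+1})<2^{-n}$. There are therefore $\zeta_n\in Z$ with $\|\zeta_n\|<2^{-n}$ and
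$$q(x_n,x_{n+1})\le f(x_n)-f(x_{n+1})+\zeta_n.$$
Since $q$ and $f$ take values in $\Theta$, for $k\le l$ we obtain
$$\sum_{n\le k}q(x_n,x_{n+1})\le f(x_1)+\sum_{n\le l}\zeta_n.$$
Letting $l\to\infty$ gives an order bound independent of $k$. By regularity, $\sum q(x_n,x_{n+1})$ converges. Hence $(x_n)$ is $q$-Cauchy and has a limit $x$. Compatibility gives $p(x_n,x)\to0$, and the triangle inequality extends this to the original forward Cauchy sequence. This proves (b2). □

The failure of completeness can also be exhibited by a single mapping.

**Corollary 4.5. (a Caristi mapping with a continuous potential).** *Over a solid admissible cone in a separable Banach space, there are a separable system with bounded, locally constant $f$ and a Caristi mapping $T$ with the following property. No complete compatible metric $p$ and lower semicontinuous $\varphi:X\to[0,\infty)$ satisfy $p(x,Tx)\le\varphi(x)-\varphi(Tx)$ for all $x$.*

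*Proof.* Let $P=P_\omega$ and $X=P\times[0,1]$. Put
$$q((a,t),(b,t'))=q_P(a,b)+|t-t'|\mathbf e,\qquad f(a,t)=f_P(a).$$
For each $a$, choose a mapping $\gamma_a$ from $[0,1]$ onto the countable set $\{b\mid b\le a\}$ with dense fibres. Set $T(a,t)=(\gamma_a(t),t)$.

Suppose that $p$ and $\varphi$ exist. By Baire's theorem, the countably many lower semicontinuous functions $\varphi(a,\cdot)$ have a common point of continuity $t$. Given $b\le a$, take $t_n\to t$ with $\gamma_a(t_n)=b$. In the limit,
$$p((a,t),(b,t))\le\varphi(a,t)-\varphi(b,t).$$
Lemma 4.4(a) now gives a $p$-Cauchy sequence of distinct points in the closed discrete set $P\times\{t\}$. This contradicts completeness. □

**Remark 4.6.** (a) The obstructions in Theorems 3.1(ii) and 4.1 lie inside one set $S(x_0)$, with $x_0\in A$ and $x_0=\top$, respectively. Restricting to the points reachable from the initial state does not remove them.

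(b) The logarithmic growth in Lemma 3.2(b) is of the kind known from Menshov's example for orthogonal series and from the triangular projection [15]. Part (c) adapts the usual telescoping of martingale energies to a branching tree. The order $P_{\omega_1}$ is a variant of Perles' example [16], with the roles of chains and antichains exchanged. Summing countably many monotone functions, as in Step 3 above, is a standard device of utility theory; compare [17].

(c) For the nonseparable examples, no principle that requires a strictly monotone real function applies to $\preceq$. The Brézis–Browder principle can still be applied to the weakly monotone function $x\mapsto\operatorname{diam}S(x)$, as Hamel and Zălinescu do in [14, Theorem 3.7].

## 5 An Application to Group Dynamics

Consider the benchmark model of [5, Section 4.2] over a solid admissible cone. Regard each positive functional $j$ with $j(\mathbf e)=1$ as an agent, with dissatisfaction $j\circ f$ and inconvenience to change $j\circ q$. By separation, $y\preceq x$ means that every agent finds the change from $x$ to $y$ worthwhile. The minimal points are the stationary traps.

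A scalar model is then a *representative agent*: one individual who has the group's notion of nearby states and accepts every change that the group accepts. For an exact model, the individual and the group accept the same changes and have the same traps. Our results have three consequences.

- i) If the state space is separable and $f$ is continuous, the group has an exact representative with a complete inconvenience function.
- ii) Asymmetry may be unavoidable. Already on $X=\mathbb R$ there is a group with Lipschitz $f$ whose members all have symmetric inconveniences, while every representative with a complete inconvenience function has an asymmetric one.
- iii) If either continuity or separability is dropped, there may be no representative at all.

The phenomena in ii) and iii) require infinitely many agents. For a finite group, $\Theta=\mathbb R^n_+$, and Proposition 2.3 applies with $z^*$ a multiple of the sum of the coordinates.

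## 6 Conclusions

The cone metric principles of Ekeland and Caristi are not the classical principles written in an equivalent metric. With a lower semicontinuous potential, reduction fails even over a solid normal cone in Hilbert space. Over all admissible cones, compactness characterizes reduction to a complete compatible metric. For continuous potentials, separability characterizes reduction to a complete compatible quasimetric.

One case is left open. Our Hilbert space example has a discontinuous potential, while our continuous examples use other Banach spaces. We do not know whether every separable system with a continuous potential over a normal cone in Hilbert space has a complete symmetric scalar model.
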